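\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage{natbib}
\usepackage{parskip}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}

\newcommand{\I}{\mathcal{I}_K}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\innp}[1]{\langle #1\rangle}
\newcommand{\ed}{\overline{d}}
\newcommand{\el}{\overline{\ell}}
\newcommand{\hf}{\widehat{f}}
\newcommand{\hh}{\widehat{h}}
\newcommand{\KL}{\mathrm{KL}}
\allowdisplaybreaks

\title{A Single-Potential Analysis of Bandit Profit-Maximization\\ for Targeted Marketing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the targeted marketing problem of Huh, Vitercik and Kandasamy. In each of $T$ rounds, a firm sets one price for $n$ markets and a separate marketing expenditure for each, and then observes noisy, adversarially chosen demands. Their main theorem bounds the regret by $\bigO(nT^{3/4}\log T)$ for monotonic demands. Its proof couples two layers of exponential weights through biased estimators and an exploration bonus.

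We give a short, elementary proof. If each price is weighted by the geometric mean of the markets' total weights at that price, one application of the AM--GM inequality reduces the analysis to that of EXP3. No bias or bonus is needed, and the regret is $\bigO(nT^{3/4}(\log T)^{1/4})$. The same lemma proves the theorem for the original algorithm, and gives regret $\bigO(nT^{2/3}(\log T)^{2/3})$ for cost-concave demands. We also include short proofs of the two known lower bounds.
\end{abstract}

\section{Introduction}

A firm that does not know its demand curve must learn a good price by experimenting with it \citep{kleinberg2003}. If the firm also advertises, it must learn how much to spend, and the answer may differ from one market to the next. The price often cannot differ, and so the learning problems of the markets are tied together.

\citet{huh2024} model this as an adversarial bandit problem with $n$ markets and $T$ rounds. The firm's action has $n+1$ coordinates. Their main theorem shows that the regret is nevertheless linear in $n$. For monotonic demands, their algorithm with grid spacing $1/K$ and any learning rate $\eta>0$ satisfies
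\begin{equation}\label{eq:hvk}
R_T\in\bigO\Big(n\eta K^2T+\frac n\eta\log K+\frac{nT}{K}\Big),
\end{equation}
which they tune to $\bigO(nT^{3/4}\log T)$. The proof takes five steps and six lemmas. In this work, we obtain \eqref{eq:hvk} from one lemma, whose proof consists of two displayed inequalities.

\subsection{Our contributions}

Table~\ref{tab:results} lists the bounds that we prove.
\begin{enumerate}
\item We prove \eqref{eq:hvk}, for all $\eta$ and $K$ and under the original assumptions, for a simpler algorithm that uses the ordinary unbiased loss estimator (Theorem~\ref{thm:mono}). This proof is our main contribution. It is contained in Section~\ref{sec:ub-mono} and invokes no external regret bound.
\item We show that the original algorithm is our update rule run on different estimates. The same lemma therefore proves \eqref{eq:hvk} for that algorithm too, which is the theorem exactly as first stated (Theorem~\ref{thm:orig}).
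\item For cost-concave demands, we keep the update rule and the lemma, and change only how costs are sampled and losses are estimated (Theorem~\ref{thm:concave}). This algorithm works on a finite grid and replaces the continuous one of \citet{huh2024}, which we do not reanalyze.
\item For completeness, we derive both of their lower bounds from one family of demand curves (Theorems~\ref{thm:lb-mono} and~\ref{thm:lb-concave}).
\end{enumerate}

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|c|c|c|}
\hline
Demands and bound & \citet{huh2024} & This paper & Reference\\ \hline
Monotonic, upper & $\bigO(nT^{3/4}\log T)$ & $\bigO(nT^{3/4}(\log T)^{1/4})$ & Theorems~\ref{thm:mono}, \ref{thm:orig}\\ \hline
Monotonic, lower & $\Omega((nT)^{3/4})$ & $(nT)^{3/4}/96$ & Theorem~\ref{thm:lb-mono}\\ \hline
Cost-concave, upper & $\bigO(nT^{2/3}\log T)$ & $\bigO(nT^{2/3}(\log T)^{2/3})$ & Theorem~\ref{thm:concave}\\ \hline
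Cost-concave, lower & $\Omega(nT^{2/3})$ & $nT^{2/3}/160$ & Theorem~\ref{thm:lb-concave}\\ \hline
\end{tabular}
\caption{Regret bounds for targeted marketing. The smaller powers of $\log T$ come only from the tuning of $\eta$ and $K$. The contribution lies in the proofs.}
\label{tab:results}
\end{table}

\paragraph{Key challenges and insights.}
The costs that go with a price $p$ can be learned only when $p$ is played. If this happens with probability $q(p)$, their loss estimates have variance proportional to $1/q(p)$. An analysis that treats the price and the costs separately meets this term at the optimal price, where $q(p)$ may be tiny. \citet{huh2024} cancel it with an exploration bonus, bias the estimators to keep the bonus bounded, and then bound the cost of both changes.

We avoid the separation. Let $Z_i(p)$ be the total exponential weight of the costs of market $i$ at price $p$. We track the single potential
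\[
W=\sum_p\big(Z_1(p)\cdots Z_n(p)\big)^{1/n}
\]
and draw each price in proportion to its summand. By AM--GM, the factor by which $W$ changes in a round is at most the average of $n$ ordinary EXP3 factors, one for each market. In each of them the variance at price $p$ is multiplied by $q(p)$, so the troublesome term never arises.

\subsection{Related work}

\paragraph{Dynamic pricing and marketing.}
The model, the factorization into a price distribution and conditional cost distributions, and the rounding argument for monotonic demands are due to \citet{huh2024}. We know of no later proof of their theorems. Running EXP3 on a price grid, and proving lower bounds by perturbing a flat revenue curve, go back to \citet{kleinberg2003}. After the AM--GM step, our calculation is the standard one for EXP3 \citep{auer2002}.

\paragraph{Semi-bandits and tree-structured decisions.}
There is another route to the monotonic bound, which we have not seen pointed out. Apart from the observation noise, the discretized problem is a combinatorial semi-bandit whose actions select $m=n$ out of $d=n(K+1)^2$ coordinates. For such problems, \citet{audibert2014} prove regret $\bigO(\sqrt{mdT})$ by mirror descent, which corresponds to $\bigO(nT^{3/4})$ with no logarithm. That route passes through Legendre duality, Bregman projections onto the convex hull of the actions, and the decomposition of a point of the hull into actions. Our proof uses none of these.

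Algorithm~\ref{alg:mono} can be recognized as the closed form, for this action set, of the entropic version of that method \citep[see also][]{koolen2010}. Closed forms of this kind are familiar from dilated entropies in extensive-form games \citep{hoda2010,farina2021}, and our exponent $1/n$ plays the role of the balanced transitions of \citet{fiegel2023}. We therefore claim no new algorithmic principle. What we add is the direct analysis and its application to targeted marketing.

\paragraph{Bandit convex optimization.}
The kernel in Section~\ref{sec:concave} is a discrete version of the one-dimensional kernel of \citet[Section~3]{bubeck2017}, which \citet{huh2024} also use, and Lemma~\ref{lem:kernel} follows the argument of Bubeck et al. Rounding the center of the kernel at random makes the convexity inequality exact, so that no Lipschitz estimate or truncation parameter is needed. See \citet[Chapter~8]{lattimore2024} for another treatment of exponential weights in one dimension. Adding $\eta$ to the denominator of an estimator is the implicit exploration of \citet{kocak2014}.

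\section{Problem setting}\label{sec:setting}

We use the model of \citet{huh2024} without change.

\paragraph{Notation.}
For an integer $K\ge1$, let $\I:=\{0,1/K,\dots,1\}$ and $k:=|\I|=K+1$. In sums, $t$ ranges over $[T]=\{1,\dots,T\}$, $i$ ranges over $[n]$, and costs and prices range over $\I$. For functions $x,g$ on $\I^2$, we write $\innp{x,g}:=\sum_{c,p}x(c,p)g(c,p)$. The symbol $\E_t$ denotes expectation conditional on everything before round $t$.

\paragraph{Problem setting.}
In round $t$, the firm picks a price $p_t\in[0,1]$ and costs $c_{t,1},\dots,c_{t,n}\in[0,1]$. It then sees demands $d_{t,1},\dots,d_{t,n}\in[0,1]$. Their joint law is a function of $t$ and of the firm's action, fixed in advance by an adversary. The demands may be correlated in any way, but the mean of $d_{t,i}$ must have the form $\ed_{t,i}(c_{t,i},p_t)$ for an unknown function $\ed_{t,i}:[0,1]^2\to[0,1]$.

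\paragraph{Regret.}
Market $i$ yields profit $p_td_{t,i}-c_{t,i}$. We convert realized and expected profits into losses in $[0,1]$:
\[
\ell_{t,i}:=\tfrac12\big(1-p_td_{t,i}+c_{t,i}\big),\qquad
\el_{t,i}(c,p):=\tfrac12\big(1-p\,\ed_{t,i}(c,p)+c\big).
\]
Given the past and the action of round $t$, the mean of $\ell_{t,i}$ is $\el_{t,i}(c_{t,i},p_t)$. The expected profit forgone relative to a fixed action $(c,p)=(c_1,\dots,c_n,p)$, and the regret, are
\[
R_T(c,p):=2\sum_{t,i}\big(\E[\ell_{t,i}]-\el_{t,i}(c_i,p)\big),\qquad
R_T:=\sup_{(c,p)\in[0,1]^{n+1}}R_T(c,p).
\]

\paragraph{Assumptions.}
Each result uses one of the following two conditions.

\begin{assumption}[Monotonic demands]\label{as:mono}
Every $\ed_{t,i}$ is non-decreasing in the cost and non-increasing in the price.
\end{assumption}

\begin{assumption}[Cost-concave demands]\label{as:concave}
Every $\ed_{t,i}$ is concave in the cost and non-increasing in the price.
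\end{assumption}

\section{Targeted marketing with monotonic demands}

Sections~\ref{sec:alg-mono} and~\ref{sec:ub-mono} contain the algorithm and its complete analysis. Section~\ref{sec:orig} treats the original algorithm, and Section~\ref{sec:lb-mono} the lower bound.

\subsection{Algorithm for monotonic demands}\label{sec:alg-mono}

\paragraph{The geometric-mean rule.}
Fix $\eta>0$. Given loss estimates $g_{s,i}:\I^2\to\mathbb{R}$ from the rounds $s<t$, set
\[
w_{t,i}(c,p):=\exp\Big(-\eta\sum_{s<t}g_{s,i}(c,p)\Big),\qquad
Z_{t,i}(p):=\sum_c w_{t,i}(c,p),\qquad
W_t:=\sum_p\prod_i Z_{t,i}(p)^{1/n}.
\]
These define a price distribution and conditional cost distributions
\begin{equation}\label{eq:rule}
q_{t,0}(p):=\frac{\prod_i Z_{t,i}(p)^{1/n}}{W_t},\qquad
q_{t,i}(c\,|\,p):=\frac{w_{t,i}(c,p)}{Z_{t,i}(p)}.
\end{equation}
We write $x_{t,i}(c,p):=q_{t,0}(p)\,q_{t,i}(c\,|\,p)>0$ for the resulting distribution on $\I^2$. Algorithm~\ref{alg:mono} runs this rule with the usual importance-weighted estimates.

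\begin{algorithm}[ht]
\caption{Geometric-mean weights for monotonic demands}\label{alg:mono}
\textbf{Inputs:} learning rate $\eta>0$, grid parameter $K\ge1$.\\
\For{$t=1,\dots,T$}{
Draw $p_t\sim q_{t,0}$, and then $c_{t,i}\sim q_{t,i}(\cdot\,|\,p_t)$ for each $i$, using \eqref{eq:rule}.\\
Observe the demands and set $g_{t,i}(c,p):=\ell_{t,i}\,\ind[c_{t,i}=c,\ p_t=p]\,/\,x_{t,i}(c,p)$.
}
\end{algorithm}

\subsection{Regret upper bound for monotonic demands}\label{sec:ub-mono}

\begin{theorem}\label{thm:mono}
Under Assumption~\ref{as:mono}, for every $\eta>0$ and $K\ge1$, Algorithm~\ref{alg:mono} satisfies
\[
R_T\le 2n\eta k^2T+\frac{4n\log k}{\eta}+\frac{2nT}{K}.
\]
Taking $K\in\Theta((T/\log T)^{1/4})$ and $\eta=\sqrt{\log k/(k^2T)}$ gives $R_T\in\bigO(nT^{3/4}(\log T)^{1/4})$.
\end{theorem}

This implies \eqref{eq:hvk} for $K\ge2$. For $K=1$, \eqref{eq:hvk} is trivial because $R_T\le2nT$.

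\textbf{Proof of Theorem~\ref{thm:mono}.}

\paragraph{Step 1. [The potential]}
The following inequality is deterministic and holds however the estimates are produced.

\begin{lemma}\label{lem:main}
If $\eta g_{t,i}\ge-1$ for all $t$ and $i$, then for every $(c^\star,p^\star)\in\I^{n+1}$ the rule \eqref{eq:rule} satisfies
\[
\sum_{t,i}\Big(\innp{x_{t,i},g_{t,i}}-g_{t,i}(c_i^\star,p^\star)\Big)\le\frac{2n\log k}{\eta}+\eta\sum_{t,i}\innp{x_{t,i},g_{t,i}^2}.
\]
\end{lemma}

\begin{proof}
We have $Z_{t+1,i}(p)/Z_{t,i}(p)=\sum_c q_{t,i}(c\,|\,p)\,e^{-\eta g_{t,i}(c,p)}$. By the AM--GM inequality,
\[
\frac{W_{t+1}}{W_t}
=\sum_p q_{t,0}(p)\prod_i\Big(\frac{Z_{t+1,i}(p)}{Z_{t,i}(p)}\Big)^{1/n}
\le\sum_p q_{t,0}(p)\,\frac1n\sum_i\frac{Z_{t+1,i}(p)}{Z_{t,i}(p)}
=\frac1n\sum_i\innp{x_{t,i},e^{-\eta g_{t,i}}}.
\]
Take logarithms and sum over $t$, using $\log y\le y-1$ and $e^{-z}\le1-z+z^2$ for $z\ge-1$. Since $W_1=k^2$ and $W_{T+1}\ge\prod_i w_{T+1,i}(c_i^\star,p^\star)^{1/n}$, we get
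\[
-\frac\eta n\sum_{t,i}g_{t,i}(c_i^\star,p^\star)-2\log k
\le\log\frac{W_{T+1}}{W_1}
\le\frac1n\sum_{t,i}\innp{x_{t,i},-\eta g_{t,i}+\eta^2g_{t,i}^2}.
\]
Multiply by $n/\eta$ and rearrange.
\end{proof}

\paragraph{Step 2. [Taking expectations]}
Given the past, the pair $(c_{t,i},p_t)$ has law $x_{t,i}$. The estimates of Algorithm~\ref{alg:mono} are non-negative and satisfy
\[
\innp{x_{t,i},g_{t,i}}=\ell_{t,i},\qquad
\E_t[g_{t,i}(c,p)]=\el_{t,i}(c,p),\qquad
\E_t\innp{x_{t,i},g_{t,i}^2}\le\E_t\Big[\frac1{x_{t,i}(c_{t,i},p_t)}\Big]=k^2.
\]
Taking expectations in Lemma~\ref{lem:main} gives $R_T(c^\star,p^\star)\le2n\eta k^2T+4n\eta^{-1}\log k$ for all $(c^\star,p^\star)\in\I^{n+1}$.

\paragraph{Step 3. [Rounding]}
Given $(c,p)\in[0,1]^{n+1}$, round the costs up and the price down to get $(c^\star,p^\star)\in\I^{n+1}$. By Assumption~\ref{as:mono}, no expected demand decreases. In each round and market, the expected profit thus drops by at most $1/K$ through the price and $1/K$ through the cost. Hence $R_T(c,p)\le R_T(c^\star,p^\star)+2nT/K$. \qed

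\subsection{Regret upper bound for the original algorithm}\label{sec:orig}

The algorithm of \citet[Algorithm~1]{huh2024} starts from uniform distributions and samples in the same way as ours. With its bias parameter set to $\eta$, as in their theorem, its updates are
\[
q_{t+1,i}(c\,|\,p)\propto q_{t,i}(c\,|\,p)\,e^{-\eta\hf_{t,i}(c,p)},\qquad
q_{t+1,0}(p)\propto q_{t,0}(p)\,e^{-\eta\hh_t(p)},
\]
where $\hh_t:=a_t+k-b_t$ and
\[
\hf_{t,i}(c,p):=\frac{\ell_{t,i}\,\ind[c_{t,i}=c,\ p_t=p]}{q_{t,i}(c\,|\,p)\,(q_{t,0}(p)+\eta)},\quad
a_t(p):=\frac{\ind[p_t=p]\sum_i\ell_{t,i}}{n\,(q_{t,0}(p)+\eta)},\quad
b_t(p):=\frac{\eta k}{q_{t,0}(p)+\eta}.
\]

\begin{theorem}\label{thm:orig}
Under Assumption~\ref{as:mono}, for every $\eta>0$ and $K\ge1$, this algorithm satisfies
\[
R_T\le22n\eta k^2T+\frac{4n\log k}{\eta}+\frac{2nT}{K}.
\]
\end{theorem}

\begin{proof}
Define
\[
m_t(p):=-\frac1{n\eta}\sum_i\log\sum_c q_{t,i}(c\,|\,p)\,e^{-\eta\hf_{t,i}(c,p)},\qquad
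g_{t,i}:=\hf_{t,i}+\hh_t-m_t.
\]
With these estimates, the rule \eqref{eq:rule} reproduces the algorithm, by induction on $t$. Indeed, $\hh_t-m_t$ depends only on $p$ and so does not affect the cost distributions, while $\prod_iZ_{t,i}(p)^{1/n}$ is multiplied by exactly $e^{-\eta\hh_t(p)}$.

Note that $a_t(p)=\frac1n\sum_{i,c}q_{t,i}(c\,|\,p)\hf_{t,i}(c,p)$. Jensen's inequality and $\hf_{t,i}\ge0$ give $0\le m_t\le a_t$. As $0\le b_t\le k$, it follows that $0\le\hf_{t,i}+k-b_t\le g_{t,i}\le\hf_{t,i}+a_t+k$. Moreover, $\log y\le y-1$ and $e^{-z}\le1-z+z^2$ give
\begin{equation}\label{eq:bonus}
\E_t[a_t(p)-m_t(p)]\le\frac\eta n\sum_{i,c}q_{t,i}(c\,|\,p)\,\E_t\big[\hf_{t,i}(c,p)^2\big]\le b_t(p).
\end{equation}
Finally, $\innp{x_{t,i},\hf_{t,i}}\ge\ell_{t,i}-\eta/q_{t,0}(p_t)$, $\E_t[1/q_{t,0}(p_t)]=k$, and $\hf_{t,i}$ is at most the estimate of Algorithm~\ref{alg:mono}. The three relations of Step~2 therefore become
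\begin{align*}
\E_t\innp{x_{t,i},g_{t,i}}&\ge\E_t[\ell_{t,i}]-\eta k+k-\eta k^2 &&\text{as } q_{t,0}(p)\,b_t(p)\le\eta k,\\
\E_t[g_{t,i}(c,p)]&\le\el_{t,i}(c,p)+k &&\text{by \eqref{eq:bonus}},\\
\E_t\innp{x_{t,i},g_{t,i}^2}&\le3(k^2+k+k^2)\le9k^2 &&\text{as } g_{t,i}^2\le3(\hf_{t,i}^2+a_t^2+k^2).
\end{align*}
The two additive terms $k$ cancel in Lemma~\ref{lem:main}, which leaves $R_T(c^\star,p^\star)\le22n\eta k^2T+4n\eta^{-1}\log k$. Step~3 completes the proof.
\end{proof}

The moment calculations for $\hf_{t,i}$ are those of \citet{huh2024}. Inequality \eqref{eq:bonus} explains their bonus $b_t$. The quantity $m_t$ is an average of mix losses, in the terminology of \citet{derooij2014}, and it is what the geometric mean would charge to a price. The original algorithm charges the linearization $a_t$, and the bonus covers the expected difference.

\subsection{Lower bound for monotonic demands}\label{sec:lb-mono}

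\begin{theorem}\label{thm:lb-mono}
For every algorithm, some environment satisfying Assumption~\ref{as:mono} has $R_T\ge(nT)^{3/4}/96$.
\end{theorem}

\paragraph{Proof strategy.}
Like \citet{huh2024}, we hide a small profitable region in a baseline whose best profit is zero. We write each alternative as the maximum of two monotonic functions, so that Assumption~\ref{as:mono} holds automatically. We use three textbook facts \citep[see][Chapters~14 and~15]{lattimore2020}.
\begin{enumerate}
\item[(i)] The KL divergence between the laws of an algorithm's history in two environments is the expected sum, under the first, of the divergences between the observation laws at the chosen actions.
\item[(ii)] If $N$ takes values in $[0,1]$, then $\E_Q[N]\le\E_P[N]+\sqrt{\KL(P\|Q)/2}$ (Pinsker's inequality).
\item[(iii)] $\KL(\mathrm{Ber}(r)\|\mathrm{Ber}(s))\le(r-s)^2/(s(1-s))$.
\end{enumerate}

\begin{proof}[Proof of Theorem~\ref{thm:lb-mono}]
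All demands are independent Bernoulli variables, with the same mean function in every round and market. The baseline is $\ed_0(c,p):=\min(1,c/p)$, with $\ed_0(c,0):=1$. Its expected profit is never positive. Let $\epsilon:=1/(16K)$. For $\alpha\in\{\frac14+4j\epsilon:0\le j<K\}$ and $\beta\in\{1-4j\epsilon:0\le j<K\}$, define
\[
\ed_{\alpha,\beta}(c,p):=\max\Big(\ed_0(c,p),\ \frac{\alpha+\epsilon}{\beta}\,\ind[c\ge\alpha,\ p\le\beta]\Big).
\]
This differs from $\ed_0$ only on
\[
S_{\alpha,\beta}:=\{(c,p):c\ge\alpha,\ p\le\beta,\ c\beta<(\alpha+\epsilon)p\}\subseteq[\alpha,\alpha+\epsilon)\times(\beta-4\epsilon,\beta],
\]
and these $K^2$ sets are disjoint. Under $\ed_{\alpha,\beta}$, the expected profit of a market is $\epsilon$ at $(\alpha,\beta)$, at most $\epsilon$ on $S_{\alpha,\beta}$, and at most $0$ elsewhere. On $S_{\alpha,\beta}$, the two means lie in $[\frac14,\frac23]$ and differ by at most $4\epsilon/3$, so their divergence is at most $10\epsilon^2$ by (iii).

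Let $N$ be the fraction of pairs $(t,i)$ with $(c_{t,i},p_t)\in S_{\alpha,\beta}$. By disjointness, we can choose $(\alpha,\beta)$ so that $N$ has mean at most $K^{-2}$ under the baseline. For $K:=\lceil(nT)^{1/4}\rceil+1$, facts (i) and (ii) give
\[
\E_{\alpha,\beta}[N]\le\frac1{K^2}+\sqrt{\frac{5\epsilon^2nT}{K^2}}\le\frac14+\frac{\sqrt5}{16}<\frac12.
\]
The regret under $\ed_{\alpha,\beta}$ is therefore at least $\epsilon nT/2=nT/(32K)\ge(nT)^{3/4}/96$.
\end{proof}

\section{Targeted marketing with cost-concave demands}\label{sec:concave}

Under Assumption~\ref{as:concave}, each $\el_{t,i}(\cdot,p)$ is convex. We use this to reduce the second moment in Step~2 from $k^2$ to $\bigO(k\log k)$.

\subsection{Algorithm for cost-concave demands}

\paragraph{Kernel.}
Let $u$ be a distribution on $\I$ with full support and mean $\mu$. Round $\mu$ at random to an adjacent grid point $M$ so that $\E[M]=\mu$, with $M=\mu$ if $\mu\in\I$. For $c\in\I$, let $\kappa(\cdot\,|\,c)$ be the law of a point obtained by first drawing $M$ and then drawing uniformly from the grid points between $c$ and $M$, endpoints included. Define
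\begin{equation}\label{eq:kernel}
v(y):=\sum_c u(c)\,\kappa(y\,|\,c),\qquad
\phi(y,c):=\frac{2\kappa(y\,|\,c)}{v(y)}-1.
\end{equation}
Here $v(y)\ge u(y)\kappa(y\,|\,y)>0$. Algorithm~\ref{alg:concave} draws costs from $v$, and uses $\phi$ to spread the observed loss over all costs.

\begin{algorithm}[ht]
\caption{Geometric-mean weights for cost-concave demands}\label{alg:concave}
\textbf{Inputs:} learning rate $\eta>0$, grid parameter $K\ge1$.\\
\For{$t=1,\dots,T$}{
Draw $p_t\sim q_{t,0}$, using \eqref{eq:rule}.\\
For each $i$, form $v_{t,i}$ and $\phi_{t,i}$ from $u=q_{t,i}(\cdot\,|\,p_t)$ by \eqref{eq:kernel}, and draw $c_{t,i}\sim v_{t,i}$.\\
Observe the demands and set $g_{t,i}(c,p):=\ell_{t,i}\,\phi_{t,i}(c_{t,i},c)\,\ind[p_t=p]\,/\,(q_{t,0}(p)+\eta)$.
}
\end{algorithm}

\subsection{Regret upper bound for cost-concave demands}

\begin{theorem}\label{thm:concave}
Under Assumption~\ref{as:concave}, for every $\eta>0$ and $K\ge1$, Algorithm~\ref{alg:concave} satisfies
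\[
R_T\le4n\eta kT(1+4\log k)+\frac{4n\log k}{\eta}+\frac{4nT}{K}.
\]
Taking $K\in\Theta((T/\log^2T)^{1/3})$ and $\eta=(kT)^{-1/2}$ gives $R_T\in\bigO(nT^{2/3}(\log T)^{2/3})$.
\end{theorem}

\textbf{Proof of Theorem~\ref{thm:concave}.}

\paragraph{Step 1. [The kernel]}
We need one property of $\phi$ for each of the three terms in Lemma~\ref{lem:main} that involve the estimates.

\begin{lemma}\label{lem:kernel}
Let $v$ and $\phi$ be as in \eqref{eq:kernel}, and let $Y\sim v$. Then:
\begin{enumerate}
\item $\sum_cu(c)\phi(y,c)=1$ for every $y\in\I$.
\item $\E[f(Y)\phi(Y,c)]\le f(c)$ for every convex $f:[0,1]\to\mathbb{R}$ and every $c\in\I$.
\item $\E\big[\sum_cu(c)\phi(Y,c)^2\big]\le1+8\log k$.
\end{enumerate}
\end{lemma}

\begin{proof}
Item 1 follows from the definition of $v$.

For item 2, replace $f$ by its piecewise linear interpolant on $\I$. This function is convex and satisfies $\E[f(M)]=f(\mu)$. Given $M$, a uniform grid point between $c$ and $M$ has mean $(c+M)/2$, so $\E[Y]=\mu$. Bounding $f$ by its chord between $c$ and $M$, and then applying Jensen's inequality, we obtain
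\[
2\sum_y\kappa(y\,|\,c)f(y)\le f(c)+\E[f(M)]=f(c)+f(\mu)\le f(c)+\E[f(Y)].
\]
Subtracting $\E[f(Y)]$ gives the claim.

For item 3, an interval that contains $y$ and $M$ contains at least $1+K|y-M|$ grid points. Hence $\kappa(y\,|\,c)\le r(y):=\E[(1+K|y-M|)^{-1}]$ for all $c$, and $\sum_yr(y)\le1+2\sum_{j=2}^k1/j\le1+2\log k$. Expanding the square,
\[
\E\Big[\sum_cu(c)\phi(Y,c)^2\Big]=4\sum_y\frac{\sum_cu(c)\kappa(y\,|\,c)^2}{v(y)}-3\le4\sum_yr(y)-3\le1+8\log k.\qedhere
\]
\end{proof}

\paragraph{Step 2. [Taking expectations]}
Since $\phi_{t,i}\ge-1$, we have $\eta g_{t,i}\ge-1$, and Lemma~\ref{lem:main} applies. Conditioning on $p_t$ and using the three items of Lemma~\ref{lem:kernel} in turn,
\begin{align*}
\E_t\innp{x_{t,i},g_{t,i}}&=\E_t\Big[\ell_{t,i}-\frac{\eta\,\ell_{t,i}}{q_{t,0}(p_t)+\eta}\Big]\ge\E_t[\ell_{t,i}]-\eta k,\\
\E_t[g_{t,i}(c,p)]&\le\frac{q_{t,0}(p)}{q_{t,0}(p)+\eta}\,\el_{t,i}(c,p)\le\el_{t,i}(c,p),\\
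\E_t\innp{x_{t,i},g_{t,i}^2}&\le\sum_p\frac{q_{t,0}(p)^2}{(q_{t,0}(p)+\eta)^2}\,(1+8\log k)\le k(1+8\log k).
\end{align*}
Thus $R_T(c^\star,p^\star)\le4n\eta kT(1+4\log k)+4n\eta^{-1}\log k$ for all $(c^\star,p^\star)\in\I^{n+1}$.

\paragraph{Step 3. [Rounding]}
Given $(c,p)\in[0,1]^{n+1}$, round the price down to $p^\star\in\I$. Round each $c_i$ to $c_i^\star\in\I$ in the direction of an endpoint $z\in\{0,1\}$ with $|z-c_i|\ge\frac12$. Then $c_i^\star=(1-\lambda)c_i+\lambda z$ with $0\le\lambda\le\min(1,2/K)$. By Assumption~\ref{as:concave} and the non-negativity of demands,
\[
\ed_{t,i}(c_i^\star,p^\star)\ge\ed_{t,i}(c_i^\star,p)\ge(1-\lambda)\,\ed_{t,i}(c_i,p)\ge\ed_{t,i}(c_i,p)-2/K.
\]
The price and the cost each move by at most $1/K$, so $R_T(c,p)\le R_T(c^\star,p^\star)+4nT/K$. \qed

\subsection{Lower bound for cost-concave demands}

As \citet{huh2024} observe, it suffices to give every market the same copy of a hard pricing instance, such as that of \citet{kleinberg2003}. A slice of the construction in Section~\ref{sec:lb-mono} provides one.

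\begin{theorem}\label{thm:lb-concave}
For every algorithm, some environment satisfying Assumption~\ref{as:concave} has $R_T\ge nT^{2/3}/160$.
\end{theorem}

\begin{proof}
Use the functions of Section~\ref{sec:lb-mono} with $K:=\lceil T^{1/3}\rceil+3$ and $\alpha=\frac14$. In each round, all markets receive the same Bernoulli demand. Its mean is $\ed_0(\frac14,p_t)$ in the baseline and $\ed_{1/4,\beta}(\frac14,p_t)$ in alternative $\beta$, regardless of the costs. Assumption~\ref{as:concave} holds.

Alternative $\beta$ differs from the baseline only for prices in $(\beta-4\epsilon,\beta]$. Its expected profit per market is at most $\frac14$ outside this interval and at most $\frac14+\epsilon$ inside, with equality at cost $0$ and price $\beta$. Let $N$ be the fraction of rounds with $p_t$ in the interval, and choose $\beta$ so that $N$ has mean at most $1/K$ under the baseline. There is one observation per round, so (i)--(iii) give $\E_\beta[N]\le1/K+\sqrt{5\epsilon^2T/K}<\frac12$. Hence $R_T\ge\epsilon nT/2\ge nT^{2/3}/160$.
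\end{proof}

\section{Conclusion}

Once the markets' weights are combined by a geometric mean, the common price adds only one application of AM--GM to the analysis of EXP3. The resulting lemma covers the unbiased algorithm, the original biased algorithm and the cost-concave case, and each requires only three moment bounds and a rounding step. We have not closed the factor $n^{1/4}$ between the upper and lower bounds for monotonic demands, which \citet{huh2024} left open.

\end{document}
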